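\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\newcommand{\A}{\mathscr{A}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbb{E}}

\title{On the Worst-Case Synchronization Rate for $\epsilon$-machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The synchronization and prediction rate constants of an $n$-state
$\epsilon$-machine are known to be determined by an auxiliary machine
on its $n(n-1)$ ordered pairs of states. We show that this quadratic
size is inherent in three senses.

First, for each $n\ge3$ there is a binary machine with rational
probabilities whose synchronization rate constant has algebraic degree
exactly $n(n-1)$, so it is an eigenvalue of no smaller rational matrix.
Second, consider exact machines with $n\ge14$ states and $k\ge2$
letters whose positive probabilities at each state differ by a factor
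of at most $e^h$, where $h>0$. In the worst case their synchronization
rate constant is $1-\exp(-\Theta(n\ln k+hn^2))$. In particular, a
binary machine with probabilities $0.49$ and $0.51$ can need
$\exp(\Omega(n^2))$ symbols to synchronize exactly. Third, for
non-exact machines with positive probabilities bounded away from zero,
the uncertainty of the observer follows the prediction rate after
$\exp(O(n^2))$ symbols, and four-letter machines can need
$\exp(\Omega(n^2))$.
\end{abstract}

\section{Preliminaries}

An \emph{$\epsilon$-machine} $\A$ is a strongly connected partial
deterministic automaton with a set $Q$ of $n\ge2$ states and an
alphabet of $k\ge2$ letters, together with a probability distribution
$\PP_q$ on the letters for each state $q$. We write $q.w$ and $S.w$ for
the images of a state and of a set under a word $w$, and we require
that $\PP_q(x)>0$ exactly when $q.x$ is defined. In the state $q$ the
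machine generates $x$ with probability $\PP_q(x)$ and moves to $q.x$.
This defines $\PP_q(w)$ for all words, and different states must give
different functions $w\mapsto\PP_q(w)$. The stationary distribution is
denoted by $\pi$. We say that $\A$ has \emph{bias at most $h$} if
$\PP_q(x)\le e^h\PP_q(y)$ whenever $x$ and $y$ are both defined at $q$.

A word $w$ is \emph{reset} if $|Q.w|=1$, and $\A$ is \emph{exact} if it
has a reset word. Let $NSYN_L$ be the set of non-reset words of length
$L$. The \emph{synchronization rate constant} of an exact machine is
$$src(\A)=\lim_{L\to\infty}\PP_\pi(NSYN_L)^{1/L}.$$

Travers and Crutchfield~\cite{Emach} expressed $src(\A)$ as the
spectral radius of a matrix of exponential size. Berlinkov~\cite{Ber}
replaced that matrix by the \emph{pair machine}, whose states are the
pairs $(p,q)$ with $p\ne q$. We call $p$ the \emph{leader} and $q$ the
\emph{follower}. A letter $x$ is drawn from $\PP_p$. The pair
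\emph{dies} if $q.x$ is undefined or equal to $p.x$, and otherwise it
moves to $(p.x,q.x)$. Let $T$ be the resulting substochastic matrix of
order $n(n-1)$, and let $R^L_{p,q}$ be the sum of the row $(p,q)$ of
$T^L$. It is proved in~\cite{Ber} that
\begin{equation}\label{eq:pair}
\max_{q\ne p}R^L_{p,q}\le\PP_p(NSYN_L)\le\sum_{q\ne p}R^L_{p,q}
\qquad\text{and}\qquad src(\A)=\rho(T),
\end{equation}
where $\rho$ is the spectral radius.

The pair machine has about $n^2$ states but only $kn$ parameters. One
may therefore hope to shrink it further, or to show that it behaves
like a Markov chain with $O(n)$ states. In such a chain, if the
positive transition probabilities are bounded away from zero, all
finite expected hitting times are $e^{O(n)}$. The slowest earlier
examples with such probabilities that we know of agree with this hope:
Gusev~\cite{Gusev} constructed automata that need $e^{\Theta(n)}$
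independent random letters to synchronize. Quadratic lower bounds are
known for a different quantity, the length after which \emph{every}
generated word is reset, when this length is finite
(see~\cite{Sofic}). In that case, however, $src(\A)=0$.

We refute both hopes with one series of complete automata
$\W(N,\ell)$, where $\ell\ge1$ and $N\ge\ell+2$. The states form a
\emph{cycle} $\mathbb{Z}_N$ and a \emph{side path}
$1',\dots,(\ell-1)'$. Both $i$ and $i'$ have \emph{phase} $i$. Fix two
letters $a$ and $b$. Each letter other than $b$ sends each state of
phase $i$ to the cycle state $i+1$. The letter $b$ sends each cycle
state $i\ne0$ to $i+1$, and acts on the other states by
$$0\to1'\to2'\to\dots\to(\ell-1)'\to\ell+1 .$$
Thus every letter increases the phase by one, except that reading
$b^\ell$ from the state $0$ gains one extra unit. We call this a
\emph{jump}. For $\ell=1$ we have $0.b=2$, and over two letters we get
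the Wielandt automaton of~\cite{AGV}. The \emph{offset} of a pair is
the phase of the follower minus the phase of the leader, taken in
$\{0,\dots,N-1\}$.

\begin{remark}\label{rem:sync}
The automaton $\W(N,\ell)$ is strongly connected and has a reset word.
Indeed, $a$ maps all states into the cycle and rotates the cycle, while
$b^\ell a^{N-\ell}$ sends $0$ to $1$ and fixes the other cycle states.
\end{remark}

\section{Representing Synchronization Rate}

In this section we show that the order of the matrix
in~\eqref{eq:pair} cannot be reduced even by one. Take the binary
automaton $\W(n,1)$, $n\ge3$, and treat the probabilities
$\beta_i=\PP_i(b)$ as indeterminates.

\begin{lemma}\label{lem:irr}
The polynomial $\chi=\det(I-zT)$ has degree $n(n-1)$ in $z$ and is
irreducible in $\mathbb{Q}[z,\beta_0,\dots,\beta_{n-1}]$.
\end{lemma}
\begin{proof}
The letter $a$ cyclically permutes the $n$ pairs of each offset. The
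letter $b$ acts like $a$, except that it raises the offset of $(p,0)$
by one and lowers the offset of $(0,q)$ by one. The pair dies if its
offset leaves $\{1,\dots,n-1\}$. For $p\ne0$ the variable $\beta_p$
occurs only in the row $(p,0)$, so $\chi$ has degree at most one in it.
For $\beta_0=0$ the matrix $T$ is block triangular, and
\begin{equation}\label{eq:prod}
\chi|_{\beta_0=0}=\prod_{p=1}^{n-1}\bigl(1-(1-\beta_p)z^n\bigr).
\end{equation}
This gives the degree in $z$. Each factor in~\eqref{eq:prod} is
irreducible, being linear in $\beta_p$ with coprime coefficients $z^n$
and $1-z^n$.

Suppose that $\chi=fg$ with non-constant $f$ and $g$. Since $\chi=1$ at
$z=0$, we may assume the same of $f$ and $g$. Then both have positive
degree in $z$. Setting $\beta_0=0$ preserves the degree of $\chi$ in
$z$, hence also those of $f$ and $g$. So each of them receives a factor
of~\eqref{eq:prod} and involves some $\beta_p$ with $p\ne0$. Each such
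variable occurs in exactly one of $f$ and $g$. Therefore, for some
$p\in\{2,\dots,n-1\}$, the variables $\beta_p$ and $\beta_{p-1}$ occur
in different factors. The mixed derivative in these two variables of
the formal power series $\ln\chi=\ln f+\ln g$ is then zero.

Put $s=(p,0)$, $t=(p-1,0)$ and $G=(I-zT)^{-1}$. Differentiating the
determinant twice, we get
$$\frac{\partial^2\ln\chi}{\partial\beta_p\,\partial\beta_{p-1}}
=-z^2\,(G_{s.b,\,t}-G_{s.a,\,t})\,(G_{t.b,\,s}-G_{t.a,\,s}),$$
where $G_{t.b,\,s}=0$ if $b$ kills $t$. We show that neither bracket is
zero. Let $d=n-p$. The pairs $s$ and $s.a$ have offset $d$, the pairs
$s.b$, $t$ and $t.a$ have offset $d+1$, and $t.b$, if it exists, has
offset $d+2$.

If all $\beta_i$ are zero, the offset never changes. Then
$G_{s.a,\,t}=0$ and $G_{s.b,\,t}\ne0$, which settles the first bracket.
Now let $\beta_i=0$ only for $i\ne0$, so that the offset cannot grow.
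There are paths from $t.a$ to $s$, and each has weight
$\beta_0(1-\beta_0)^j$ for some $j$. Hence $G_{t.a,\,s}$ is not
divisible by $\beta_0^2$, whereas $G_{t.b,\,s}$ is. This settles the
second bracket and gives a contradiction.\qed
\end{proof}

We use Hilbert's irreducibility theorem in the following form
(see~\cite[Chapter~9]{Lang}). If a polynomial of positive degree in $z$
is irreducible in $\mathbb{Q}[z,\beta_0,\dots,\beta_{n-1}]$, then the
rational points $\beta$ at which it remains irreducible in
$\mathbb{Q}[z]$ are dense in $\mathbb{R}^n$. Choose such a point for
$\chi$ with $\det T\ne0$ and with distinct coordinates close to $1/2$.
By Remark~\ref{rem:sync} it defines an exact $\epsilon$-machine, and
$1/\rho(T)$ is a root of $\chi$. We have proved the following.

\begin{theorem}\label{th:degree}
For each $n\ge3$ and $h>0$ there is an exact binary $n$-state
$\epsilon$-machine $\A$, with rational probabilities and bias at most
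$h$, such that $src(\A)$ has degree $n(n-1)$ over $\mathbb{Q}$. Hence
no rational matrix of order less than $n(n-1)$ has $src(\A)$ as an
eigenvalue.
\end{theorem}

\section{Bounding Synchronization Rate}

We now find how close to $1$ the constant $src(\A)$ can be, starting
with the example. Fix $n\ge14$, $k\ge2$ and $h>0$, and put
$$m=\lfloor n/14\rfloor,\qquad N=n-2m+1\ge12m+1,\qquad D=6m+1 .$$
The automaton $\W(N,2m)$ over $k$ letters has $n$ states. At each
state we give one \emph{favoured} letter the probability $e^h\beta$ and
every other letter the probability $\beta=1/(e^h+k-1)$. The favoured
letter is $b$ if the phase of the state lies in the arc
$$H=\{N-5m-1,\dots,N-1\}\cup\{0,\dots,m-1\},$$
and it is $a$ otherwise. Denote the result by $\A_{n,k,h}$.

The machine works like a phase-locked loop. When the follower reaches
$0$, the phase of the leader is minus the offset. So the chance that
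the follower jumps depends on the offset, although the leader knows
nothing about the follower. A jump takes $2m$ letters, and this
amplifies the bias to a factor $e^{hm}$. The arc $H$ is placed so that
this factor pushes the offset towards $D$ from both sides.

\begin{lemma}\label{lem:machine}
$\A_{n,k,h}$ is an exact $\epsilon$-machine with bias at most $h$.
\end{lemma}
\begin{proof}
By Remark~\ref{rem:sync} it remains to distinguish the states. All
letters have positive probability, so if $p$ and $q$ generate the same
distribution, then so do $p.w$ and $q.w$. The proper arc $H$ is not
invariant under any non-trivial rotation. Hence, for two states of
different phases, some power of $a$ puts exactly one of the phases into
$H$, and then the probabilities of $b$ differ. The states $i$ and $i'$
are sent to different phases by $b^{2m-i}$.\qed
\end{proof}

Let $\alpha_d=\prod_{i=0}^{2m-1}\PP_{i-d}(b)$, with indices modulo $N$.
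Since $(e^h+k-1)^2\ge4e^h(k-1)\ge2ke^h$, we have
\begin{equation}\label{eq:a0}
\alpha_0=e^{hm}\beta^{2m}\le(2k)^{-m}.
\end{equation}
For $2m\le d\le10m+1$ the phases $N-d+i$ in the product lie between
$2m$ and $N-1$. Such a phase is in $H$ exactly when $i\ge d-5m-1$.
Counting these phases, we get for such $d$
\begin{equation}\label{eq:ad}
\frac{\alpha_d}{\alpha_0}=
\begin{cases}
e^{h\min(D-d,\,m)},& d\le D,\\
e^{-h\min(d-D,\,m)},& d\ge D.
\end{cases}
\end{equation}
Put $J=\{D-4m,\dots,D+4m\}=\{2m+1,\dots,10m+1\}$. A \emph{round} is the
time between two consecutive visits of the leader to the state $0$.

\begin{lemma}\label{lem:round}
A pair $(0,d)$ with $d\in J$ survives the next round. It becomes
$(0,d+1)$ with probability $u_d=(1-\alpha_0)\alpha_d$, becomes
$(0,d-1)$ with probability $v_d=\alpha_0(1-\alpha_{d-1})$, and
otherwise returns to $(0,d)$.
\end{lemma}
\begin{proof}
During the first $2m$ steps the leader jumps with probability
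$\alpha_0$. Meanwhile the follower reads no letter at $0$, because
$d+2m\le N$. After these steps both are on the cycle. The offset is
$d'=d-1$ if the leader has jumped, and $d'=d$ otherwise.

When the follower reaches $0$, the leader is at $N-d'$. As $d'\ge2m$,
the next $2m$ letters are generated at the cycle states
$N-d',\dots,N-d'+2m-1\le N-1$. So the follower jumps with conditional
probability $\alpha_{d'}$, and in any case it is back on the cycle
after these letters. The offset is now $d'+1$ or $d'$. It is less than
$N$, and it does not change before the leader reaches $0$. The offset
is never zero, so the pair survives.\qed
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\gamma=k^{-m}e^{-3hm^2}$. Then $src(\A_{n,k,h})\ge1-\gamma$.
Moreover, $\PP_p(NSYN_L)\ge1-L\gamma$ for each state $p$ and each $L$.
\end{lemma}
\begin{proof}
Let $K$ be the matrix of the chain on $J$ described in
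Lemma~\ref{lem:round}, killed when it leaves $J$. Define weights on $J$
by $\mu_D=1$ and
$$\frac{\mu_{d+1}}{\mu_d}=\frac{u_d}{v_{d+1}}
=\frac{\alpha_d}{\alpha_0}\cdot\frac{1-\alpha_0}{1-\alpha_d}.$$
Then $\mu_cK_{c,d}=\mu_dK_{d,c}$ for all $c,d\in J$. By~\eqref{eq:ad},
the displayed ratio is at least $\alpha_d/\alpha_0\ge1$ for $d\le D$,
and at most $\alpha_d/\alpha_0\le1$ for $d\ge D$. In particular
$\mu_{D+1}=1$. On the way from $D$ to either end of $J$ the weight
never grows, and at least $3m$ steps divide it by at least $e^{hm}$.
Hence $\mu_{D\pm4m}\le e^{-3hm^2}$. Both $v_{D-4m}$ and $u_{D+4m}$ are
at most $\alpha_0$, so~\eqref{eq:a0} gives
\begin{equation}\label{eq:flow}
\mu_{D-4m}v_{D-4m}+\mu_{D+4m}u_{D+4m}\le2\alpha_0e^{-3hm^2}\le\gamma .
\end{equation}

The matrix $K$ is self-adjoint for the inner product with weights
$\mu$. By~\eqref{eq:flow}, the Rayleigh quotient of the all-ones vector
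is at least $1-\gamma/\sum_d\mu_d\ge1-\gamma$. A pair that survives $L$
rounds survives $L$ letters, so the sum of the row $d$ of $K^L$ is at
most $R^L_{0,d}$. Thus $\rho(T)\ge\rho(K)\ge1-\gamma$.

Now start the machine at $p$. It first visits $0$ after generating a
word $u$ of some length $j<N$. No state jumps twice in fewer than $N$
steps. Hence $u$ takes the cycle state $D-j$ to a state
$c\in\{D,D+1\}$, and $Q.u$ contains both $0$ and $c$. Since $\mu_c=1$,
we have $(K^i)_{c,d}=\mu_d(K^i)_{d,c}\le\mu_d$ for all $i$.
By~\eqref{eq:flow}, the chain started at $c$ first leaves $J$ in any
given round with probability at most $\gamma$. So with probability at
least $1-L\gamma$ the pair $(0,c)$ survives $L$ more rounds, and then
the first $L$ letters do not form a reset word.\qed
\end{proof}

For the matching upper bound, let $\A$ be any exact machine with $n$
states and $k$ letters. Let $T_0$ be the pair matrix obtained when each
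$\PP_q$ is replaced by the uniform distribution on the letters defined
at $q$. We first bound $\rho(T_0)$ and then compare $T$ with $T_0$. The
use of stationary weights and of a growing chain of subspaces in the
next proof goes back to Friedman~\cite{Friedman} and Kari~\cite{Kari}.

\begin{lemma}\label{lem:uniform}
$1-\rho(T_0)\ge(nk^n)^{-6}$.
\end{lemma}
\begin{proof}
In this proof $\PP$, $\pi$ and $R$ refer to the uniform probabilities.
Write $p\sim q$ if the same words are defined at $p$ and at $q$. The
letters preserve this equivalence. Hence $T_0$ is block triangular,
with a block $T'$ of inequivalent pairs and a block $T''$ of equivalent
pairs. We bound each non-empty block separately.

We claim that each inequivalent pair $(p,q)$ dies or becomes equivalent
under some word of length less than $2n$ defined at $p$. Suppose not.
Choose a state $s$ at which the number of defined words of length at
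most $n$ is largest, and a word $u$ with $|u|<n$ and $p.u=s$. Then
$q.u\not\sim s$, and each word of length at most $n$ defined at $s$ is
also defined at $q.u$. By Moore's bound, applied after adding a sink,
inequivalent states differ on a word of length at most $n$. So more
such words are defined at $q.u$ than at $s$, a contradiction. It
follows that $\rho(T')^{2n}\le1-k^{-2n}$, whence
$1-\rho(T')\ge k^{-2n}/(2n)\ge(nk^n)^{-6}$.

For $T''$, run the stationary machine from time $-\infty$ to time $0$.
Let $\mathcal{F}_t$ be generated by the $\sim$-class $C$ of the state
at time $-t$ and by the word $w$ of the last $t$ letters. These
$\sigma$-algebras increase with $t$. So the conditional distribution
$Y_t\in\mathbb{R}^Q$ of the state at time $0$ given $\mathcal{F}_t$ is
a martingale. All states of $C$ generate $w$ with the same probability
$\PP_C(w)$. Therefore $Y_t=\pi_C.w$, where $\pi_C$ is $\pi$ conditioned
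on $C$ and words act linearly on $\mathbb{R}^Q$ (undefined images are
zero). For the Euclidean norm this gives
$$f(t):=1-\EE\|Y_t\|^2=\sum_C\ \sum_{p,q\in C,\ p\ne q}
\frac{\pi_p\pi_q}{\pi(C)}\,R^t_{p,q},$$
so $f(t)^{1/t}\to\rho(T'')$.

Let $V_j$ be the span of all vectors $\pi_{C'}.u$, where $C'$ is a
class and $|u|\le j$. Since $V_{j+1}=V_j+\sum_xV_j.x$, the chain is
constant from $j=n-1$ on. Its limit contains a coordinate vector
because there is a reset word, and it contains all of them by strong
connectivity. So $V_{n-1}=\mathbb{R}^Q$. Each spanning vector is
supported on one class, hence those supported on $C$ span
$\mathbb{R}^C$. If $|C.w|\ge2$, the image of $\mathbb{R}^C$ under $w$
is not a line. Then there are a class $C'$ and a word $u$ defined on
$C'$ such that
$$|u|<n,\qquad C'.u\subseteq C,\qquad \pi_{C'}.uw\ne\pi_C.w .$$

By the Markov chain tree theorem (see~\cite{PT}), $\pi_q$ is
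proportional to the out-degree of $q$ times the number of spanning
trees directed towards $q$. So the $\pi_q$ have a common denominator
$Z\le nk^n$. The entries of $\pi_{C'}.uw$ and $\pi_C.w$ are fractions
with denominators at most $Z$, so these vectors are at distance at
least $Z^{-2}$. Given $(C,w)$, the event $(C',uw)$ has probability
$\pi(C')\PP_{C'}(u)/\pi(C)\ge Z^{-1}k^{-n}$. Martingale increments are
orthogonal, so
$$\EE\bigl(\|Y_{t+n}-Y_t\|^2\mid\mathcal{F}_t\bigr)\ge Z^{-5}k^{-n}
\qquad\text{whenever }|C.w|\ge2 .$$
If $|C.w|=1$, then $\|Y_t\|=1$. Thus
$$f(t)-f(t+n)=\EE\|Y_{t+n}-Y_t\|^2\ge Z^{-5}k^{-n}f(t).$$
We get $\rho(T'')^n\le1-Z^{-5}k^{-n}$, whence
$1-\rho(T'')\ge(nk^n)^{-6}$.\qed
\end{proof}

The comparison is an entrywise perturbation bound of the kind proved
by O'Cinneide~\cite{OC} for stationary distributions.

\begin{lemma}\label{lem:perturb}
If $\A$ has bias at most $h$, then
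$1-\rho(T)\ge e^{-hn(n-1)}(1-\rho(T_0))$.
\end{lemma}
\begin{proof}
Let $r=n(n-1)$ and add a vertex $\partial$ for dead pairs. Each pair
has one outgoing edge for each letter defined at its leader, and
$\partial$ is reachable from every pair by Lemma~\ref{lem:uniform}. Put
$G=(I-T)^{-1}$ and $G_0=(I-T_0)^{-1}$. The forest formula for the Green
function (see~\cite{PT}) states that $G_{s,t}=W_{s,t}/W$. Here $W$ is
the total weight of the spanning trees directed towards $\partial$, and
$W_{s,t}$ is the total weight of the spanning forests with roots
$\partial$ and $t$ in which $s$ leads to $t$. The weight of a forest is
the product of the probabilities of its edges.

For a pair $s$, let $\kappa_s$ be the least ratio of the true
probability to the uniform one over the edges leaving $s$. All these
ratios lie in $[\kappa_s,e^h\kappa_s]$. One of them is at least $1$, so
$\kappa_s\ge e^{-h}$. Passing from uniform to true probabilities
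multiplies $W$ by at least $\prod_v\kappa_v$, and multiplies $W_{s,t}$
by at most $e^{h(r-1)}\prod_{v\ne t}\kappa_v$. Hence $G\le e^{hr}G_0$
entrywise. It remains to note that $\rho(G)=1/(1-\rho(T))$, and
similarly for $G_0$.\qed
\end{proof}

Lemmas~\ref{lem:machine}--\ref{lem:perturb} together give our main
result.

\begin{theorem}\label{th:main}
Let $n\ge14$, $k\ge2$, $h>0$ and $m=\lfloor n/14\rfloor$. Let
$\Gamma(n,k,h)$ be the supremum of $-\ln(1-src(\A))$ over exact
$\epsilon$-machines with $n$ states, $k$ letters and bias at most $h$.
Then
$$m\ln k+3hm^2\le\Gamma(n,k,h)\le6\ln(nk^n)+hn(n-1).$$
Thus $\Gamma(n,k,h)=\Theta(n\ln k+hn^2)$ with absolute implied
constants.
\end{theorem}

\begin{corollary}
From any initial state, the expected time until the generated word is
reset is at most $n^3(nk^n)^6e^{hn(n-1)}$ for every machine as in
Theorem~\ref{th:main}, and at least $\frac12k^me^{3hm^2}$ for
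$\A_{n,k,h}$.
\end{corollary}
\begin{proof}
The expectation equals $\sum_{L\ge0}\PP_p(NSYN_L)$, so the lower bound
follows from Lemma~\ref{lem:lower}. By~\eqref{eq:pair}, the expectation
is at most a sum of fewer than $n^3$ entries of $G=(I-T)^{-1}$. The
entry $G_{s,t}$ is the expected number of visits to $t$ from $s$, so
$G_{s,t}\le G_{t,t}\le\rho(G)=1/(1-src(\A))$.\qed
\end{proof}

For example, $k=2$ and $e^h=51/49$ give binary machines with
probabilities $0.49$ and $0.51$ whose expected synchronization time is
$e^{\Theta(n^2)}$.

\section{Attaining Prediction Rate}

Let $\A$ be non-exact and started from $\pi$. The \emph{uncertainty}
$Q_L$ is one minus the largest conditional probability of a current
state given the first $L$ letters. It decays
exponentially~\cite{Amach}. The \emph{prediction rate constant}
$prc(\A)$ is the infimum of all $y>0$ with $\PP_\pi(Q_L>y^L)\to0$.

Call a strongly connected component $M$ of the pair machine
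\emph{closed} if a pair in $M$ can neither leave $M$ nor die. Let
$\nu$ be the stationary distribution on $M$, and put
$$E_M=\sum_{(p,q)\in M}\nu_{p,q}\sum_x\PP_p(x)
\ln\frac{\PP_p(x)}{\PP_q(x)}\ \ge0 .$$
The second result of~\cite{Ber} is that $prc(\A)=e^{-E}$, where $E$ is
the least $E_M$ over the closed components. It does not say how large
$L$ must be for $Q_L^{1/L}$ to be close to this value.
Wieczy\'nski~\cite{Wie} recently used pairs of states to bound the mean
uncertainty from above, uniformly over machines with a bounded number
of well separated states. We are concerned with the time needed to
reach the rate $prc(\A)$ itself.

\begin{lemma}\label{lem:late}
For each $\delta\in(0,1/2)$ there is $c>0$ with the following property.
For each $n\ge14$ there is a non-exact $\epsilon$-machine $\A$ with
$2n$ states, four letters and all probabilities at least $c$, such that
$prc(\A)<\delta$ but
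$$\PP_\pi\bigl(Q_L>(1-\delta)^L\bigr)\ge1-2^{-\lfloor n/14\rfloor}
\qquad\text{for }n/c\le L\le e^{cn^2}.$$
\end{lemma}
\begin{proof}
Define $h$ by $e^{-2h}=1-\delta$. Let $\mathscr{B}$ have states and
letters $0,1$, transitions $i.x=i+x\bmod2$, and probabilities
$\PP_i(i)=1-\eta$, where $0<\eta<1/2$. Let $\A$ run $\A_{n,2,h}$ and
$\mathscr{B}$ independently and generate the pair of their letters. It
is strongly connected, its states are distinguished by the two
coordinates of the output, and it is non-exact because the letters
permute the states of $\mathscr{B}$.

A word whose first coordinate is reset either kills a pair or takes it
to the form $((p,i),(p,1-i))$, and all letters preserve this form. So
each closed component consists of such pairs, and
$E=(1-2\eta)\ln\frac{1-\eta}{\eta}$. Choose $\eta$ so that
$e^{-E}<\delta$.

The conditional distribution of the current state is a product, so
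$Q_L$ is at least the uncertainty of $\A_{n,2,h}$ alone. In that
machine all letter probabilities exceed $1/3$, so all stationary
probabilities are at least $3^{-n}/n\ge6^{-n}$. Also
$\PP_p(w)\ge e^{-hL}\PP_q(w)$ for all $p,q$ and all $w$ of length $L$.
Hence, if its output is not reset, two of its states have conditional
probability at least $6^{-n}e^{-hL}$. This exceeds $(1-\delta)^L$ when
$L\ge2n/h$. By Lemma~\ref{lem:lower}, for $L\le e^{3hm^2}$ the output
is reset with probability at most $2^{-m}$, where
$m=\lfloor n/14\rfloor\ge n/28$. Any small enough $c$ now works.\qed
\end{proof}

The converse bound is a quantitative form of the argument
in~\cite{Ber}.

\begin{lemma}\label{lem:early}
Let $\A$ be a non-exact $n$-state $\epsilon$-machine whose positive
probabilities are at least $\theta$, where $0<\theta\le1/2$. Then for
each $L\ge1$
$$\EE\Bigl|\frac{\ln Q_L}{L}-\ln prc(\A)\Bigr|
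\le\frac{14\,n^3\theta^{-n^2}\ln(1/\theta)}{\sqrt L}.$$
\end{lemma}
\begin{proof}
Put $\lambda=\ln(1/\theta)$ and $\Lambda=n^2\theta^{-n^2}$, and note
that $\pi_*=\min_q\pi_q\ge\theta^n/n$. If a target is reachable from
every pair that the pair machine can visit, then it is always reachable
within $n^2$ steps, so it is hit in expected time at most $\Lambda$.

Fix the initial state $p$, let $w$ be the first $L$ letters, and follow
all the pairs $(p,q)$. Let $\tau$ be the first time by which each of
them has died or entered a closed component. Then $\EE\tau\le n\Lambda$.
Call $q$ \emph{persistent} if $(p,q)$ eventually enters a closed
component $M(q)$. For persistent $q$ put
$$\Delta_q=\Bigl|\ln\frac{\PP_p(w)}{\PP_q(w)}-LE_{M(q)}\Bigr|,$$
and put $\Delta_q=0$ otherwise. Let $\Delta=\max_q\Delta_q$.

The expression inside $\Delta_q$ is a sum of $L$ one-step terms, each
at most $2\lambda$ in absolute value. The terms before the entry into
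a closed component contribute at most $2\lambda\Lambda$ to
$\EE\Delta_q$. Inside a closed component fix a pair $s_0$, and let
$g(s)$ be the expected sum of the terms from $s$ until $s_0$ is hit.
Then $|g|\le2\lambda\Lambda$. The terms have stationary mean zero, so
their expected sum over an excursion from $s_0$ is zero. Hence the
partial sum plus the value of $g$ at the current pair is a martingale,
and its increments are at most $6\lambda\Lambda$. By orthogonality of
the increments,
$$\EE\Delta_q\le2\lambda\Lambda+4\lambda\Lambda+6\lambda\Lambda\sqrt L,
\qquad\text{so}\qquad\EE\Delta\le12n\lambda\Lambda\sqrt L .$$

Suppose that $L\ge\tau$. Let $U$ be the sum of
$\pi_q\PP_q(w)/\PP_p(w)$ over persistent $q$, and let $V$ be the same
sum over all $q$ with $q.w=p.w$. The word $w$ is undefined at the
remaining states. Since $\A$ is strongly connected, each closed
component contains a pair with leader $p$. So the least $E_{M(q)}$
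equals $E$, and
$$\pi_*e^{-LE-\Delta}\le U\le e^{-LE+\Delta},\qquad
\pi_*\le V\le e^{\lambda\tau}.$$
The state $p.w$ has conditional probability $V/(U+V)$. Therefore
$\frac12\min(U/V,V/U)\le Q_L\le U/V$, and we get
\begin{equation}\label{eq:ql}
|\ln Q_L+LE|\le\Delta+\lambda\tau+\ln(2/\pi_*).
\end{equation}
This also holds for $L<\tau$. Indeed, $w$ is not reset, so
$Q_L\ge\pi_*\theta^L$, and both $-\ln Q_L$ and $LE$ lie between $0$ and
$\lambda\tau+\ln(1/\pi_*)$. Since
$\ln(2/\pi_*)\le2n\lambda\le n\lambda\Lambda$, it remains to take
expectations in~\eqref{eq:ql} and divide by $L$.\qed
\end{proof}

For $\delta\in(0,1/4)$, let $L_\delta(\A)$ be the least $L_0$ such that
$$\PP_\pi\bigl(|Q_L^{1/L}-prc(\A)|>\delta\bigr)\le\delta
\qquad\text{for all }L\ge L_0 .$$
We have $|x-y|\le|\ln x-\ln y|$ for $x,y\in(0,1]$. So Markov's
inequality and the two lemmas give the following.

\begin{theorem}
Fix $\delta\in(0,1/4)$ and $\theta\in(0,1/2]$. Every non-exact
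$n$-state $\epsilon$-machine with positive probabilities at least
$\theta$ has $L_\delta(\A)\le e^{O(n^2)}$. If $\theta$ is small enough
in terms of $\delta$, then for all large even $n$ there is such a
machine with four letters and $L_\delta(\A)\ge e^{\Omega(n^2)}$.
\end{theorem}

\section{Conclusions}

Among rational matrices that have the synchronization rate constant as
an eigenvalue, the pair matrix of~\cite{Ber} has exactly the least
possible order in the worst case, already for two letters. This limits
eigenvalue formulas; it is not a lower bound on the running time of
arbitrary approximation algorithms.

The $n^2$ states of the pair machine also show in the behaviour of the
source. Over a fixed alphabet, the worst expected time to exact
synchronization stays $e^{O(n)}$ precisely when the bias is $O(1/n)$,
and it is $e^{\Theta(n^2)}$ for every fixed positive bias. We have not
determined the coefficient of $hn^2$ in Theorem~\ref{th:main}. Our
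bounds place it between $3/196$ and $1$.

\end{document}
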